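# Satisfiability with Few Paths for Branching-Time Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every satisfiable CTL\* formula has a model in which each state has only linearly many successors. We replace this local measure of branching by a global one and ask whether a formula has a model with at most $b(n)$ paths of length $n$.

If the bound is meant exactly, the problem is undecidable, already for CTL and for each of the fixed bounds $2^n$ and $(n+1)^2$. If it is meant up to a constant factor, and $b(n)=(n+1)^k\lambda^n$ for a given natural number $k$ and algebraic number $\lambda\ge1$, the problem is no harder than satisfiability. It is 2EXPTIME-complete for CTL\* and CTL⁺, and EXPTIME-complete for CTL.

Both results also hold for finite models, although finite models may need more paths than infinite ones. The decision procedures rest on games in which one player announces a plan and the other interrupts it.

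## 1. Introduction

A model of a branching-time specification is a first candidate for an implementation, so one wants to know how simple it can be. The classical measures are its number of states and its *branching-width*, the largest number of successors of a state.

**Bounds on the branching-width.** Emerson and Sistla [ES84] showed that linear width suffices for CTL\*. Friedmann, Latte and Lange [FLL13] extract from their satisfiability games a model of doubly exponential size and width at most $|\vartheta|$. They also point out that their games, unlike tree automata of fixed arity, let the number of successors vary from state to state.

The width does not show what this freedom gains. A model that branches rarely, or branches widely in only a few places, has far fewer computations than its width suggests. How few can it have?

**Counting paths.** We count the paths of length $n$ from the initial state. Width two allows at most $2^n$ of them, so the bound $2^n$ asks for width two on average. To our knowledge, satisfiability under such bounds has not been studied. We prove the following.

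- Satisfiability with $O(n^k\lambda^n)$ paths, for natural $k$ and algebraic $\lambda\geq 1$, has the same complexity as plain satisfiability for CTL, CTL⁺ and CTL\*. The same holds for finite satisfiability, which is now a different problem.
- Satisfiability with at most $2^n$ paths, or at most $(n+1)^2$ paths, for every $n$, is undecidable for CTL. This holds over finite and over arbitrary models.
- Small width and few paths can conflict. Some CTL⁺ formulas have models with linearly many paths, but only of exponential width.

**The game-based approach.** Eventualities make the first result difficult. Fulfilling one may require extra branching, and this may have to happen infinitely often. Whether the total cost is a constant factor depends on how many paths have to pay it.

We let player 0 announce a *plan*, a strategy with few paths that may violate the winning condition. Player 1 interrupts it, and she announces a new one. She may mark places at which she promises a cheaper continuation. We can afford to interrupt all plays at marked places, but only a small fraction of them elsewhere.

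**Organisation.** Section 2 states the results. Section 3 defines the games and Section 4 proves them correct. Section 5 gives the decision procedures and Section 6 the undecidability proof. Sections 7 and 8 discuss related and further work.

## 2. Branching-Time Logics and the Growth of Models

We use the syntax and semantics of [FLL13]. Transition systems are total and have an initial state. CTL\* has Boolean connectives, the temporal operators $\mathsf X,\mathsf U,\mathsf R,\mathsf F,\mathsf G$ and the path quantifiers $\mathsf E,\mathsf A$. In CTL every temporal operator directly follows a quantifier. In CTL⁺ a quantifier may govern a Boolean combination of unnested temporal operators.

The size $|\vartheta|$ is the number of subformulas. Satisfiability is EXPTIME-hard for CTL [FL79] and 2EXPTIME-hard for CTL⁺ [JL03].

The *growth* of a transition system $\mathcal T$ is the function $g_{\mathcal T}$, where $g_{\mathcal T}(n)$ is the number of paths with $n$ edges from the initial state. For a tree $T$, $g_T(n)$ is the number of nodes at depth $n$. Throughout, $k\in\mathbb N$, $\lambda\ge1$, and
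$$h(n)=(n+1)^k\lambda^n .$$
As inputs, $k$ is written in binary, and $\lambda$ is given by its minimal polynomial and an isolating interval.

**Theorem 1.** *Given $\vartheta$, $k$ and an algebraic $\lambda\ge1$, consider the problems whether $\vartheta$ has a model of growth $O(h)$, and whether it has a finite model of growth $O(h)$. Both are 2EXPTIME-complete for CTL\* and CTL⁺, and EXPTIME-complete for CTL.*

*Moreover, if no model has growth $O(h)$, then $g_{\mathcal T}(n)/h(n)\to\infty$ for every model $\mathcal T$.*

**Theorem 2.** *Let $b(n)=2^n$ or $b(n)=(n+1)^2$. It is undecidable whether a CTL formula has a model with $g_{\mathcal T}(n)\le b(n)$ for all $n$, and whether it has a finite such model. This remains so for formulas that have a finite model with $g_{\mathcal T}\le b+1$.*

**Example 3.** Let $\beta=\mathsf{EX}p\wedge\mathsf{EX}\neg p$ and $\tau=\mathsf{EX}(\neg p\wedge q)\wedge\mathsf{EX}(\neg p\wedge\neg q)$. A state satisfying $\beta$ has at least two successors, and one satisfying $\beta\wedge\tau$ has at least three.

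(a) The formula $\mathsf{AG}\,\mathsf{EF}\beta$ has a model of growth $O(n)$: branch at the depths $1,2,4,\dots$ only. In a model with $N$ states $g(n+N)\ge2g(n)$, so all finite models grow exponentially.

(b) The formula $\mathsf{AG}\beta\wedge\mathsf{AG}\,\mathsf{AF}\tau$ has a model of growth $O(n2^n)$: use ternary nodes at the depths $1,2,4,\dots$ and binary nodes elsewhere. It has no model of growth $O(2^n)$. By König's lemma, after any level all paths meet a ternary node within bounded time, which multiplies $g(n)/2^n$ by at least $3/2$.

(c) The formula $\mathsf{AG}\beta\wedge\mathsf{AG}\,\mathsf{AF}(p\vee\tau)$ does have a model of growth $O(2^n)$. Make a node at depth $t\in\{2,4,8,\dots\}$ ternary only if the last $t/2$ nodes on its path satisfy $\neg p$. This affects a fraction of at most $2^{1-t/2}$ of that level, and these fractions are summable.

No finite model has growth $O(2^n)$. With $N$ states, a state with three successors is always reachable within $N$ steps, so $g(n+N+1)\ge(2^{N+1}+1)g(n)$.

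## 3. Games for Bounded Growth

### 3.1. Branching games

A *branching game* $\mathcal B=(Q,\Delta,\Omega)$ has a finite set $Q$ of states, a finite non-empty set $\Delta(q)\subseteq\mathbb N^Q$ of *moves* for each state, and priorities $\Omega:Q\to\{0,\dots,d\}$ with $d\ge1$. A move is a multiset of successors. Player 0 chooses a move and player 1 chooses a successor in it. Player 0 wins if player 1 is stuck or if the largest priority seen infinitely often is even. We write $|\mathcal B|$ for the length of the game's description.

A *strategy tree* from $q$ is a $Q$-labelled tree with root label $q$ in which the children of each node labelled $s$ form a move in $\Delta(s)$. It is *winning* if all its infinite branches satisfy the parity condition.

A *strategy graph* is a finite labelled multigraph obeying the same local condition. Each vertex unfolds into a strategy tree, and the graph is winning if all these trees are. We use the positional determinacy of parity games [EJ91] freely.

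For $U\subseteq Q$ we need two restrictions.

- The game $\mathcal B-U$ *stops at* $U$. The states in $U$ are deleted from $Q$ and from all moves. A strategy graph of $\mathcal B-U$ can be *continued* to one of $\mathcal B$ by restoring the deleted edges and leading them into strategy graphs for their targets.
- The game $\mathcal B|U$ is *confined to* $U$. We discard all states outside $U$. Then we repeatedly discard moves that contain a discarded state, and states that have no move left.

The games of [FLL13] give each existential obligation its own successor. For instance, they branch in every round on $\mathsf{AG}(\mathsf{EX}p\wedge\mathsf{EX}q)$, which has a one-state model. We therefore use the standard simulation of alternating automata, and let player 0 bundle obligations.

**Lemma 4.** *For a CTL\* formula $\vartheta$ one can construct, in doubly exponential time, a branching game with $2^{O(|\vartheta|)}$ priorities and a state $q_0$ such that:*

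1. *every winning strategy tree $T$ from $q_0$ yields a model $\mathcal T$ with $g_{\mathcal T}\le g_T$;*
2. *every finitely branching model $\mathcal T$ yields a winning strategy tree $T$ from $q_0$ with $g_T\le g_{\mathcal T}$.*

*In both directions, finite models correspond to unfoldings of strategy graphs. For CTL the time is singly exponential and the number of priorities is polynomial.*

*Proof.* The finitely branching models of $\vartheta$ are those accepted by an alternating parity automaton whose transitions $\delta(a,\sigma)$ are positive Boolean combinations of atoms $\Box b$ and $\Diamond b$. Its state set $A$ has size $2^{O(|\vartheta|)}$, or $O(|\vartheta|)$ for CTL, and it is constructible in exponential time [KVW00, Wil01].

Let $\mathcal D$ be a deterministic parity automaton that reads relations $R_0,R_1,\ldots\subseteq A\times A$. It accepts if every sequence that starts in the initial state $a_0$ and has $(a_i,a_{i+1})\in R_i$ for all $i$ satisfies the parity condition. By [Pit06], $2^{\mathrm{poly}(|A|)}$ states and $\mathrm{poly}(|A|)$ priorities suffice.

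The game states are pairs $(C,z)$, where $C\subseteq A$ and $z$ is a state of $\mathcal D$ that supplies the priority. The state $q_0$ consists of $\{a_0\}$ and the initial state of $\mathcal D$. A move is given by a label $\sigma$ and relations $R_1,\dots,R_w\subseteq C\times A$, with $1\le w\le|A|$, such that for each $a\in C$ the set
$$\{\Diamond b:(a,b)\in R_i\text{ for some }i\}\cup\{\Box b:(a,b)\in R_i\text{ for all }i\}$$
satisfies $\delta(a,\sigma)$. Its successors are the pairs $(R_i(C),\mathcal D(z,R_i))$.

A winning strategy tree, relabelled by the $\sigma$'s, is accepted by following the relations. For a strategy graph we also merge parallel edges. This preserves the formula by bisimulation invariance and adds no paths.

Conversely, take a positional winning strategy in the acceptance game on a model. At each state it selects at most $|A|$ successors, one for each atom $\Diamond b$. Keep these, or one arbitrary successor if none is selected. Let the $R_i$ record the automaton states that the strategy passes to them. This gives a winning strategy tree whose nodes are distinct finite paths of the model. Its subtrees depend only on the current model state and game state, so it unfolds a strategy graph if the model is finite. ∎

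### 3.2. Ranks and potentials

In this subsection we ignore the winning condition. The *radius* of a strongly connected component of a finite multigraph is the spectral radius of its adjacency matrix. We recall three facts from Perron–Frobenius theory [BP94, Rot81].

- **(P1)** Let $\rho>0$ be the largest radius reachable from a vertex, and let $j+1$ be the largest number of components of radius $\rho$ on a path from it. Then its unfolding has growth $\Theta((n+1)^j\rho^n)$.
- **(P2)** Deleting a vertex from a component of positive radius leaves only components of smaller radius.
- **(P3)** Let $M$ be the matrix of a strongly connected graph, and let $x\ge0$ be non-zero with $Mx\ge\lambda x$. Then the radius is at least $\lambda$. It equals $\lambda$ iff $Mx=\lambda x$, and then $x$ is positive everywhere.

A component is *critical* if its radius is $\lambda$ and *subcritical* if it is smaller. The *rank* of a vertex is the largest number of critical components on a path from it, or $\infty$ if a larger radius is reachable. By (P1), growth $O(h)$ means rank at most $k+1$, and rank $0$ means growth $O(\rho^n)$ for some $\rho<\lambda$.

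The rank of a state is the least rank of a vertex labelled with it in any strategy graph.

**Lemma 5.** *Let $q$ be a state and $j\in\mathbb N$. Consider the following inequalities in vectors $x^0,\dots,x^j\ge0$, where $x^{-1}=0$:*
$$m\cdot x^i\ \ge\ \lambda x^i_s+x^{i-1}_s\qquad(0\le i\le j,\ s\in Q,\ m\in\Delta(s)).$$

1. *If a solution has $x^0_q>0$, then there is $c>0$ such that $g_T(n)\ge c(n+1)^j\lambda^n$ for all strategy trees $T$ from $q$ and all $n\ge j$. In particular, $q$ has rank greater than $j$.*
2. *Otherwise, some positional strategy witnesses that $q$ has rank at most $j$.*

*Proof.* (1) Let $S_i(n)$ be the sum of $x^i$ over the labels at depth $n$. Then $S_i(n+1)\ge\lambda S_i(n)+S_{i-1}(n)$. Induction gives $S_j(n)\ge\binom nj\lambda^{n-j}x^0_q$, while $S_j(n)\le\|x^j\|_\infty\, g_T(n)$.

(2) By Farkas' lemma there are $\alpha^i_{s,m}\ge0$ such that
$$x^0_q\le\sum_{i,s,m}\alpha^i_{s,m}\,(\lambda x^i_s+x^{i-1}_s-m\cdot x^i)$$
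for all non-negative vectors. Let $0<\varepsilon<1$ and $\mu=\lambda+\varepsilon$, and substitute $x^i=\varepsilon^{-i}x$. We obtain a constant $C$, independent of $\varepsilon$, such that $x_q\le C\varepsilon^{-j}$ for every $x\ge0$ satisfying
$$\mu x_s\le1+m\cdot x\qquad(s\in Q,\ m\in\Delta(s)).$$

Iterate $x_s\mapsto(1+\min_{m\in\Delta(s)}m\cdot x)/\mu$, starting from $0$. The iterates increase and satisfy these constraints. Their limit $x^*\in[0,\infty]^Q$ is therefore a fixed point with $x^*_q\le C\varepsilon^{-j}$, where $0\cdot\infty=0$.

Choose at each state a move that minimises $m\cdot x^*$. Unfolding the fixed point equation shows that the growth $g$ of this positional strategy satisfies
$$\sum_n g(n)\mu^{-n-1}\le C\varepsilon^{-j}.$$
There are finitely many positional strategies, so one of them does this for arbitrarily small $\varepsilon$. If its rank exceeded $j$, the sum would be $\Omega(\varepsilon^{-j-1})$ by (P1). ∎

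Solutions for $j=0$ can be added. Every game therefore has a *potential*: a vector $x\ge0$ that is positive exactly on the states of positive rank and satisfies $m\cdot x\ge\lambda x_s$ for all $m\in\Delta(s)$. A move is *tight* if equality holds.

### 3.3. The plan game

We record the largest priority seen since a plan began. Let $\widehat{\mathcal B}$ have the states $Q\times\{-1,\dots,d\}$. A state $(q,p)$ has the priority and the moves of $q$, with each successor $q'$ replaced by $(q',\max(p,\Omega(q')))$. Strategy trees of $\mathcal B$ from $q$ are the same as those of $\widehat{\mathcal B}$ from $(q,-1)$.

For $X\subseteq Q\times\{0,\dots,d\}$ put
$$\mathcal B_X=\widehat{\mathcal B}\,|\,(X\cup Q\times\{-1\}).$$
For a set $U$ of states of $\mathcal B_X$, let $\mathrm{cl}(U)$ consist of $U$ and the states of rank $0$ in $\mathcal B_X-U$. Continuing one graph of rank $0$ by others shows that $\mathrm{cl}(\mathrm{cl}(U))=\mathrm{cl}(U)$.

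**Definition 6.** For $Y\subseteq X\subseteq Q\times\{0,\dots,d\}$ define the following sets of states of $\mathcal B_X$.

- $K_0$ contains the states of rank at most $k$ in $\mathcal B_Y$, and $K=\mathrm{cl}(K_0)$.
- $E$ contains the states of even priority that carry the largest priority in some strongly connected, critical strategy graph of $\mathcal B_X-K$.
- $L=\mathrm{cl}(K\cup E)$.

The positions of the *plan game* are the pairs $(q,\mathsf{light})$ and $(q,\mathsf{heavy})$. Player 0 chooses $Y\subseteq X$. She must ensure $(q,-1)\in K$ in a light position, and $(q,-1)\in L$ in a heavy one. Player 1 then either chooses $(q',p)\in X$ and moves to $(q',\mathsf{heavy})$, or chooses $(q',p)\in Y$ and moves to $(q',\mathsf{light})$. The round has priority $p$.

A player who is stuck loses. Infinite plays are decided by the parity condition.

Thus $X$ lists the places where a plan may be interrupted, and $Y$ those where player 0 promises a cheaper continuation.

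**Theorem 7.** *For every state $q$ of a branching game, the following are equivalent.*

1. *Some winning strategy tree from $q$ has growth $O(h)$.*
2. *Some winning strategy tree $T$ from $q$ has $\liminf_n g_T(n)/h(n)<\infty$.*
3. *Player 0 wins the plan game from $(q,\mathsf{heavy})$.*

Clearly (1) implies (2). The next section proves the other two implications.

## 4. Correctness Proofs

We write $|z|$ for the depth of a node. The *weight* of a set $Z$ of nodes is
$$\mathrm{wt}(Z)=\sum_{z\in Z}\lambda^{-|z|}.$$
An *antichain* is a set of nodes none of which is an ancestor of another.

### 4.1. Soundness

We prove that (3) implies (1). Fix a positional winning strategy in the plan game. To each position in its winning region we assign a *plan*, which is a strategy graph of $\mathcal B_X$ with a root labelled $(q,-1)$.

- For a state in $K$, take a graph of rank $0$ in $\mathcal B_X-K_0$ and continue it by graphs of rank at most $k$ in $\mathcal B_Y$. This gives the light plans, of rank at most $k$.
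- For a state in $L$, take a graph of rank $0$ in $\mathcal B_X-(K\cup E)$. Continue it at $E$ by the graphs from Definition 6. Continue all edges into $K$ by the graphs just described. This gives the heavy plans, of rank at most $k+1$.

The first graph is omitted when the state already lies in the set at which it would stop.

Every critical component of a plan is of one of two kinds. An *even* component has even largest priority. A *marked* component lies in one of the graphs of $\mathcal B_Y$; this requires $k\ge1$.

Choose $C$ such that all plans have growth at most $Ch(n)$ and, if $k\ge1$, all light plans have growth at most $Ch(n)/(n+1)$.

Consider a non-root node, labelled $(q',p)$, in the unfolding of a plan. To *restart* it is to replace its subtree by the unfolding of the plan for $(q',\mathsf{heavy})$. If its label is in $Y$, we may use $(q',\mathsf{light})$ instead. Both options are legal moves of player 1, and $p$ is the largest priority since the previous restart. Hence a branch with infinitely many restarts is winning.

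**The construction.** Start with the unfolding of the plan for $(q,\mathsf{heavy})$ and call its root *open*. In step $j=1,2,\dots$ take an open node $v$ of least depth. Let $S$ be the component of its plan vertex, and let $D$ be the set of nodes reached from $v$ by paths inside $S$. We restart an antichain $Z_j\subseteq D\setminus\{v\}$, chosen as follows.

*Case 1: $S$ is subcritical.* Let $Z_j$ consist of the nodes of $D$ at distance $t$ from $v$, with $t$ so large that $\mathrm{wt}(Z_j)\le2^{-j}$. Use heavy restarts.

*Case 2: $S$ is even.* Let $a$ be a vertex of largest priority in $S$, and enumerate $D$ as $u_1,u_2,\dots$. For each $i$, take the nodes of $D$ at distance $t_i\ge1$ below $u_i$ that are reached without meeting $a$ after $u_i$. By (P2), their weight is at most $2^{-i-j}$ if $t_i$ is large.

Let $Z_j$ consist of the topmost of all these nodes, and use heavy restarts. Then $\mathrm{wt}(Z_j)\le2^{-j}$. A branch that stays in $D$ and avoids $Z_j$ meets $a$ infinitely often, so it is winning.

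*Case 3: $S$ is marked.* Let $Z_j$ consist of the nodes of $D$ at distance $t$ from $v$, and use light restarts. Since $S$ is critical, $\mathrm{wt}(Z_j)$ is bounded independently of $t$. Choose $t$ with $\mathrm{wt}(Z_j)/(t+1)\le2^{-j}$.

Now $v$ ceases to be open. The nodes of $Z_j$ become open, as do the first nodes below $v$ that are outside $D$ and have no ancestor in $Z_j$. Levels are finite and new open nodes are deeper than $v$. Hence every open node is eventually treated, and the construction converges to a strategy tree $T$.

**The tree is winning.** Between successive open nodes, a branch is either restarted or moves to a later component of its plan. So a branch with infinitely many open nodes has infinitely many restarts. Any other infinite branch stays in some set $D$ and avoids the corresponding $Z_j$. This can happen only in Case 2, where the branch is winning.

**The tree has growth $O(h)$.** We have $h(n-t)\le\lambda^{-t}h(n)$. In Cases 1 and 2, the new plans therefore add at most $C\,\mathrm{wt}(Z_j)h(n)$ nodes at depth $n$.

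In Case 3 they add nothing for $n<t$, and at most $C\,\mathrm{wt}(Z_j)h(n)/(n+1)$ nodes otherwise; here we use $k\ge1$. In every case step $j$ adds at most $C2^{-j}h(n)$ nodes. Thus $g_T\le2Ch$. ∎

### 4.2. Completeness

We first fix a threshold.

**Lemma 8.** *There is $\delta\in(0,1)$ such that the following hold for all $Y\subseteq X$.*

1. *A state $s$ belongs to $K$ if $\mathcal B_X$ has a strategy tree $T$ from $s$ with $\liminf g_T/h\le\delta$ in which, on every level, the nodes labelled outside $Y$ have weight at most $\delta$.*
2. *In a strategy tree of $\mathcal B_X-K$, every finite antichain that meets all branches has weight greater than $2\delta$.*

*Proof.* There are finitely many $X$, $Y$ and states. It suffices to show that each instance holds for all small $\delta$.

(1) Suppose that $k=0$, or that no finite multigraph has radius $\lambda$. Then rank at most $k$ means rank $0$, and Lemma 5 gives the claim.

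Otherwise, chain $k$ copies of a critical component to obtain a vertex $a$ of rank exactly $k$. Add this graph to $\mathcal B_X$, with one move per vertex. Give every move of a state of $\mathcal B_X$ outside $Y$ the extra successor $a$. The tree $T$ then extends to a tree of growth at most
$$g_T(n)+\sum_{t<n}\delta\lambda^t\cdot C(n-t)^{k-1}\lambda^{n-t-1}\ \le\ g_T(n)+C\delta h(n),$$
where $C$ depends only on the added graph. For small $\delta$, Lemma 5 shows that $s$ has rank at most $k$ in the extended game.

Take a witnessing graph, restricted to what is reachable from $s$, and remove the added part. No vertex labelled outside $Y$ is reachable from a critical component, since its edge to $a$ would have given rank at least $k+1$. So the critical components and everything after them form a strategy graph of $\mathcal B_Y$ of rank at most $k$. Their labels lie in $K_0$. Hence $s\in\mathrm{cl}(K_0)=K$.

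(2) As $K=\mathrm{cl}(K)$, a potential $x$ of $\mathcal B_X-K$ is positive everywhere. In particular, strategy trees of this game have no leaves. By König's lemma, only finitely many nodes lie above the antichain $Z$. Applying the potential inequality at these nodes gives
$$x_{\mathrm{root}}\le\sum_{z\in Z}\lambda^{-|z|}x_z,$$
where $x_z$ is the value at the label of $z$. Thus $\mathrm{wt}(Z)\ge\min x/\max x$. ∎

We now prove that (2) implies (3) in Theorem 7. Let $T$ be winning with $\liminf g_T/h<\infty$. Write $T_v$ for the subtree at $v$, and put
$$c(v)=\liminf_n g_{T_v}(n)/h(n).$$
Call $v$ *expensive* if $c(v)>\delta$. Let $w(v)$ be the supremum of the weights of antichains of expensive nodes in $T_v$, with depths measured from $v$.

For every antichain $Z$ of $T_v$, again with depths measured from $v$, we have
$$c(v)\ge\sum_{z\in Z}\lambda^{-|z|}c(z),\qquad w(v)\ge\sum_{z\in Z}\lambda^{-|z|}w(z).\tag{$*$}$$
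The first inequality follows from $h(n-t)/h(n)\to\lambda^{-t}$, and the second from taking unions of antichains. Consequently $w(v)\le c(v)/\delta<\infty$ for all $v$. Expensive nodes have $w\ge1$. Call $v$ *light* if $w(v)\le\delta$.

**The strategy.** Player 0 maintains a node $v$ of $T$ labelled with the current state $q$. In light positions this node will be light. She regards $T_v$ as a strategy tree of $\widehat{\mathcal B}$ from $(q,-1)$. She chooses for $X$ the labels of all proper descendants of $v$, and for $Y$ the labels of the light ones.

After player 1 has moved, she passes to a proper descendant with the chosen label, which she takes to be light if he moved to a light position. An infinite play then follows a branch of $T$, so she wins it. It remains to show that her moves are legal.

First, **a proper descendant $u$ with $w(u)\le\delta^2$ has its label in $K$.** Indeed, $u$ is not expensive, so $c(u)\le\delta$. Nodes of $T_u$ labelled outside $Y$ have $w>\delta$. By $(*)$, their weight on each level of $T_u$ is at most $\delta$. Lemma 8(1) applies.

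If $(q,-1)\in K$, her move is legal in either kind of position. Suppose not, and let $T'$ arise from $T_v$ by deleting all nodes labelled in $K$ together with their descendants. It is a winning strategy tree of $\mathcal B_X-K$. Its non-root nodes have $w>\delta^2$. By $(*)$, **the antichains of $T'$ have bounded weight.**

**Light positions.** Suppose that $v$ is light. Let $F$ be the set of topmost expensive nodes of $T_v$. Then $\mathrm{wt}(F)\le\delta$, and $\sum_{z\in F}\lambda^{-|z|}w(z)$ converges by $(*)$.

For $t\ge1$, let $Z_t$ consist of the nodes of $T'$ at depth $t$ that are neither in $F$ nor below $F$. Any expensive node below $Z_t$ lies in the subtree of a member of $F$ of depth greater than $t$. Hence
$$\delta^2\,\mathrm{wt}(Z_t)\ \le\ \sum_{u\in Z_t}\lambda^{-t}w(u)\ \le\sum_{z\in F,\ |z|>t}\lambda^{-|z|}w(z)\ \longrightarrow\ 0 .$$
For large $t$, the set $Z_t$ together with the nodes of $F\cap T'$ of depth at most $t$ has weight at most $2\delta$. It is a finite antichain meeting all branches of $T'$, which contradicts Lemma 8(2). So $(q,-1)\in K$ after all.

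**Heavy positions.** Suppose that $(q,-1)\notin L$. Take a potential $x$ of $\mathcal B_X-(K\cup E)$ and extend it by $0$ on $E$. It is positive at the root.

Walk randomly down $T'$. At a node $u$ using the move $m$, choose the child $u'$ with probability $x_{u'}/(m\cdot x)$. Since $m\cdot x\ge\lambda x_u$, the walk visits a node $u$ with probability at most $\lambda^{-|u|}x_u/x_{\mathrm{root}}$. Let $T''$ be the subtree of nodes that it can visit.

Call a node of $T''$ *irregular* if its move is not tight, or if it has a child in $T'$ with $x=0$. The irregular nodes have finite total weight, for the following reasons.

- The children with $x=0$ form an antichain of $T'$, so they have finite weight.
- The sums $\sum_{u\in T'',\,|u|=n}\lambda^{-n}x_u$ are bounded and non-decreasing in $n$. Each node $u$ with a non-tight move increases them by at least a fixed positive multiple of $\lambda^{-|u|}$.

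By the Borel–Cantelli lemma, the walk almost surely visits only finitely many irregular nodes. Also almost surely, if it uses a move infinitely often, then it takes each successor of that move with $x>0$ infinitely often. Fix a branch with both properties.

Consider the states and moves that occur infinitely often on this branch. These moves are tight, all their successors are among these states, and they connect the states strongly. Let $s$ be one of these states with the largest priority. This priority is even because $T'$ is winning.

At each of the other states, select one of these moves that has a successor closer to $s$. At $s$, select any of them. The part reachable from $s$ is a strongly connected strategy graph of $\mathcal B_X-K$, and it is critical by (P3). Thus $s\in E$, contradicting $x_s>0$.

This completes the proof of Theorem 7. ∎

## 5. The Decision Procedures

We use two known algorithmic facts.

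First, linear programs over $\mathbb Q(\lambda)$ can be solved in time polynomial in their size and in the description of $\lambda$ [Bel01]. By Lemma 5, ranks and potentials are therefore computable in polynomial time. A finite rank is at most the number of states, so large values of $k$ cause no difficulty.

Second, let $\Phi$ be a monotone map from $(d+1)$-tuples of subsets of a finite set $V$ to subsets of $V$. Consider the game in which player 0, at $v$, chooses a tuple with $v\in\Phi(U_0,\dots,U_d)$, and player 1 chooses a priority $p$ and a new position in $U_p$. Her winning region is the nested fixpoint of $\Phi$, with $U_d$ outermost, greatest fixpoints at even indices and least fixpoints at odd ones [BKMP19, HS21]. It can be computed with $(|V|+1)^{O(d)}$ evaluations of $\Phi$.

The time bounds below omit a factor polynomial in the descriptions of $k$ and $\lambda$.

### 5.1. Arbitrary strategies

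**Theorem 9.** *Whether a state has a winning strategy tree of growth $O(h)$ is decidable in time $|\mathcal B|^{O(d)}$.*

*Proof.* The plan game has the form just described. Put
$$X=\{(q,p):(q,\mathsf{heavy})\in U_p\},\qquad Y=\{(q,p)\in X:(q,\mathsf{light})\in U_p\},$$
and let $\Phi$ return the positions at which this choice is legal. We show that $K$ and $L$ are monotone in $(X,Y)$ and computable in polynomial time.

The set $K_0$ and the operator $\mathrm{cl}$ are monotone, and hence so is $K$. Suppose that $X$ and $Y$ grow, and consider the graph witnessing $s\in E$. If it avoids the new $K$, it is still a witness. Otherwise (P2) puts $s$ in the closure of the new $K$, which is that set itself. So $K\cup E$ and $L$ are monotone.

The set $K_0$ and all closures are obtained by computing ranks. To compute $E$, take a potential of $\mathcal B_X-K$, which is positive everywhere. By (P3), a strongly connected strategy graph is critical iff all its moves are tight.

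For a state $s$ of even priority, keep only the tight moves and the states of priority at most that of $s$. Repeatedly discard states that have no move or cannot reach $s$, and moves that contain a discarded state. Any witness for $s\in E$ survives. Conversely, if $s$ survives, selecting moves that lead closer to $s$ gives a witness. ∎

### 5.2. Finite strategies

Let $F_j$ be the set of states that label a vertex of rank at most $j$ in a *winning* strategy graph. Our aim is to compute $F_{k+1}$. Write $\mathrm{Sub}(\mathcal C)$ for the set $F_0$ of a game $\mathcal C$.

**Lemma 10.** *The set $\mathrm{Sub}(\mathcal C)$ is computable in time $|\mathcal C|^{O(d)}$.*

*Proof.* Consider a simplified plan game. At $q$, player 0 chooses $X$ such that $(q,-1)$ has rank $0$ in $\mathcal C_X$. Player 1 chooses $(q',p)\in X$, and play continues at $q'$ with priority $p$. This game is solvable within the stated time. We claim that her winning region is $\mathrm{Sub}(\mathcal C)$.

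Given a winning graph of rank $0$, she follows its unfolding as in Section 4.2. Her moves are legal by Lemma 5.

Conversely, a positional winning strategy supplies plans of growth at most $C\rho^n$, for some $\rho<\lambda$. Choose $t\geq1$ with $C\rho^t<\lambda^t$, and restart all nodes every $t$ steps. The result is a winning strategy graph of rank $0$. ∎

A *core* is a strategy graph that is strongly connected, critical and winning. Its largest priority is even, because some closed walk visits all its vertices.

**Lemma 11.** *Suppose that $\mathrm{Sub}(\mathcal C)=\emptyset$. In time $|\mathcal C|^{O(d)}$ one can compute a set $G$ that contains the labels of all cores, and all of whose members have winning strategy graphs of rank at most $1$.*

*Proof.* Begin with $G=\emptyset$. For each even $p$, let $R$ initially contain the states of priority at most $p$. Repeat the following two steps until $R$ is stable. Before each step, replace $R$ by the state set of $\mathcal C|R$. Write $R_p$ for the states of priority $p$ in $R$.

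1. Compute a potential $x$ of $\mathcal C|R$, with support $P$. Solve the parity game on $P$ that allows only tight moves with all successors in $P$. Add player 0's winning region to $G$, and remove $P$ from $R$.
2. Remove from $R$ the states of priority less than $p$ that are not in $\mathrm{Sub}((\mathcal C|R)-R_p)$.

A positional winning strategy in step 1 has a matrix with $Mx=\lambda x$, where $x$ is positive. Its growth is therefore $O(\lambda^n)$, and its rank is at most $1$.

Consider a core with largest priority $p$ whose labels lie in $R$. If it meets $P$, then by (P3) it lies in $P$ and uses only tight moves, so step 1 adds its labels to $G$. Otherwise it survives step 1. It survives step 2 by (P2). It thus suffices to show that $R$ ends up empty.

When $R$ is stable, all its states have rank $0$ in $\mathcal C|R$. Those outside $R_p$ also have winning graphs of rank $0$ that stop at $R_p$. Combine these graphs in phases. From a state in $R_p$, follow a graph of the first kind for $t\ge1$ steps. Then follow a graph of the second kind until $R_p$ is reached. Every infinite path sees $p$ infinitely often or eventually stays in a winning graph, so the combined graph is winning.

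Choose a positive $\rho<\lambda$ above all radii in the constituent graphs, and weight depth $n$ by $\rho^{-n}$. One phase has finite total weight. The nodes that start the next phase have total weight less than $1$ if $t$ is large. Hence the entire unfolding has finite weight, and its growth is $O(\rho^n)$.

It follows that $R\subseteq\mathrm{Sub}(\mathcal C)=\emptyset$. ∎

**Theorem 12.** *Whether a state has a winning strategy graph of growth $O(h)$ is decidable in time $|\mathcal B|^{O(d)}$.*

*Proof.* Lemma 10 gives $F_0$. Given $F_j$, put $\mathcal C=\mathcal B-F_j$. Then $\mathrm{Sub}(\mathcal C)=\emptyset$, since a winning graph of rank $0$ in $\mathcal C$ could be continued to one of rank at most $j$ in $\mathcal B$. Compute $G$ by Lemma 11. We claim that
$$F_{j+1}=F_j\cup G\cup\mathrm{Sub}\big(\mathcal B-(F_j\cup G)\big).$$

The inclusion from right to left follows by continuing graphs.

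For the converse, take a winning graph in which all vertices are reachable from one of rank at most $j+1$. Every edge leaving a critical component leads to a vertex of rank at most $j$, whose label is in $F_j$. Thus each critical component either has a label in $F_j$ or is a core of $\mathcal C$. Deleting the vertices labelled in $F_j\cup G$ therefore leaves a winning graph of rank $0$, by (P2). This proves the claim.

Each $F_{j+1}$ is determined by $F_j$, so the sequence stabilises within $|Q|$ steps. ∎

### 5.3. Complexity and model theory

*Proof of Theorem 1.* A model with a reachable state of infinite degree has $g(n)=\infty$ for all large $n$, so only finitely branching models matter. The upper bounds follow from Lemma 4 and Theorems 9 and 12. The last assertion follows from Lemma 4 and Theorem 7.

For hardness, a satisfiable formula has a finite model of width at most $|\vartheta|$ [FLL13, Section 5.7]. With $k=0$ and $\lambda=|\vartheta|$, both problems are therefore equivalent to satisfiability. ∎

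Lemma 4 allows exponential width. This cannot be reduced to the linear width that suffices for satisfiability.

**Proposition 13.** *For each $\ell\ge1$ there is a CTL⁺ formula of size $O(\ell)$ that has a finite model of linear growth, while all its models of width at most $2^\ell$ grow exponentially.*

*Proof.* Use propositions $\mathit{main}$ and $r$, and address bits $a_1,\dots,a_\ell$. The following conditions are expressible in CTL with $O(\ell)$ subformulas.

- The initial state is main and has address $0$. Every main state has a main successor.
- Edges between main states increment the address modulo $2^\ell$. The bit $r$ flips exactly on those of them where the address wraps around.
- Only main states with the last address have edges to non-main states. Successors of non-main states are non-main and keep the address.

In addition, require every main state to satisfy
$$\mathsf E\Big(\mathsf F\neg\mathit{main}\ \wedge\ (\mathsf Gr\vee\mathsf G\neg r)\ \wedge\ \bigwedge_i\big(a_i\leftrightarrow\mathsf F(\neg\mathit{main}\wedge a_i)\big)\Big).$$
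This asks for an exit that carries the current address and is taken before the next wrap-around.

Take a cycle of $2^{\ell+1}$ main states. Attach $2^\ell$ non-main self-loops, one for each address, to each of its two states with the last address. This is a model of linear growth.

Now take any model, and a main state of address $0$ in it. If this state has only one path of length $2^\ell-1$, the end of that path needs all $2^\ell$ exits and a main successor. With width at most $2^\ell$ there must therefore be two such paths. Each extends to a main state of address $0$, so $g(j2^\ell)\ge2^j$. ∎

## 6. On Exact Bounds

An exact bound couples the branches of a model. One branch may exceed its share of a level only if another falls short. We use this to make arbitrarily many finite-state processes cancel each other's output.

### 6.1. Streams that sum to zero

It is undecidable whether a finite system of equations
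$$\gamma_e+\sum_i(\alpha_{ei}z_i+\beta_{ei}z_i^2)=0,$$
with coefficients in $\{-1,0,1\}$, has a solution in $\mathbb N$. This follows from the undecidability of Hilbert's tenth problem [Mat70], using auxiliary unknowns and the identity $(x+y)^2=x^2+y^2+2xy$.

Fix such a system. We use a *channel* for each equation $e$, and two channels $b_i,f_i$ for each unknown. A *stream* is a finitely supported sequence of vectors over $\{-1,0,1\}$, indexed by the channels. Entries not mentioned below are $0$.

A *leader stream* starts with some zero vectors, followed by one position carrying $\gamma_e$ on every channel $e$. Then, for each $i$ in turn and for arbitrary $z_i,z_i'\in\mathbb N$, it has:

- $z_i$ positions carrying $-1$ on $b_i$ and $\alpha_{ei}$ on every channel $e$;
- directly afterwards, $z_i'$ positions carrying $-1$ on $f_i$.

A *worker stream* is the zero stream or one of the following.

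- An *$i$-interval* has $+1$ on $b_i$ at a position $s$, and $+1$ on $f_i$ at a position $t>s$. It has $\beta_{ei}$ on every channel $e$ at the positions $s,\dots,t-1$.
- An *$e$-courier* has a single $+1$ and a single $-1$ on channel $e$, at different positions and in either order.

**Lemma 14.** *The system is solvable iff some leader stream and finitely many worker streams sum to zero.*

*Proof.* Suppose that the sum is zero. By channel $b_i$, the $i$-intervals begin at $z_i$ consecutive positions, one at each. By channel $f_i$, they finish at the next $z_i'$ positions, one at each. Hence $z_i'=z_i$, and their lengths add up to $z_i^2$. Summing channel $e$ over all positions now gives equation $e$, since couriers contribute nothing to that sum.

Conversely, given a solution, take the corresponding leader and $z_i$ intervals of length $z_i$ for each $i$. This cancels the channels $b_i$ and $f_i$. On each channel $e$ there remains an integer sequence with total zero, which couriers can cancel. ∎

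Let $r$ be the number of channels. We *serialise* a stream by replacing each vector $(y_1,\dots,y_r)$ with the block $y_1,-y_1,\dots,y_r,-y_r$. Streams sum to zero iff the sum of their serialisations is nowhere positive.

Serialised leader streams and worker streams are generated by nondeterministic finite automata. These automata know the position modulo $2r$, and end in a *finished* state that generates zeros forever.

### 6.2. The reduction

*Proof of Theorem 2.* We construct a branching game with *leader*, *worker* and *ray* states. A ray has one successor, again a ray. Leaders and workers are called *active*. An active state stores a state of the respective automaton and the entry $y\in\{-1,0,1\}$ generated last.

A move of an active state advances its automaton, generating an entry $y'$. Its successors are:

- its own continuation, with entry $y'$;
- $2+y'-y$ rays, a non-negative number;
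- for the leader only, one new worker with entry $0$.

The root is a leader with entry $0$. It begins in a *recruiting* phase of at least one block, during which it generates zeros. Workers created in this phase inherit the position modulo $2r$, and may generate any worker stream that begins at a later block. Workers created afterwards are finished from the start.

Rays and finished states have priority $2$, and all other states have priority $1$. A strategy tree is thus winning iff the leader and every worker finish. In that case it describes a leader stream and finitely many non-zero worker streams.

At depth $n$ there are $n+1$ active nodes. Let $Y(n)$ be the sum of their entries. Then
$$g_T(n+1)-g_T(n)=1+2(n+1)+Y(n+1)-Y(n),$$
and consequently
$$g_T(n)=(n+1)^2+Y(n).$$
By Lemma 14, a winning tree with $g_T(n)\le(n+1)^2$ for all $n$ gives a solution of the system.

Conversely, given a solution, shift the streams of Lemma 14 far enough to the right to recruit all the workers. This gives a winning tree within the bound. From some depth on, all its active nodes are finished, so it unfolds a strategy graph.

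Whether or not there is a solution, letting all workers generate zeros gives a winning strategy graph of growth at most $(n+1)^2+1$.

**The bound $2^n$.** Precede the game by a full binary tree of depth two. Its four leaves are the root of the game above, two rays, and a state $v_0$. All new states have priority $2$, and the $v_i$ have the single moves
$$v_0\to v_0v_1,\qquad v_1\to v_1v_2v_2,\qquad v_2\to v_2v_3v_3,\qquad v_3\to v_3v_3 .$$
At distance $n$ from $v_0$ there are
$$1+n+2\binom n2+4\sum_{j\ge3}\binom nj\ =\ 4\cdot2^n-(n+1)^2-2$$
nodes. The total at depth $n+2$ is therefore $2^{n+2}+Y(n)$, and the same argument applies.

**The formula.** It remains to express either game in CTL. Use a proposition for each triple consisting of a state, one of its moves and a sibling number. The formula says:

- exactly one triple holds at each state, and initially it names the root state;
- if the current move lists the successors $s_1,\dots,s_w$, then for each $i$ some successor carries the state $s_i$ and the sibling number $i$;
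- $\mathsf{AG}\,\mathsf{AF}$(the priority is $2$).

The unfolding of any model contains a winning strategy tree. Conversely, every winning strategy graph gives a finite model with the same growth, whose states are its vertices paired with sibling numbers. ∎

## 7. Comparison with Existing Methods

**Growth without a winning condition.** The closest earlier work concerns the operator $x\mapsto(\min_{m\in\Delta(s)}m\cdot x)_s$. Bondarenko [Bon09] shows that its iterates grow like the powers of a single matrix. The growth statement in Lemma 5 is essentially his result. We included a proof because we need it in the form of a linear program.

The entropy games of Asarin et al. [ACD+16] add a maximising player, and Akian et al. [AGGG19] solve the one-player case in polynomial time. These games have no parity condition, and their value is the exponential rate alone. The formulas in Example 3(b) and (c) have the same optimal rate, but only one has a model of growth $O(2^n)$.

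**Parity with quantitative objectives.** Following an optimal strategy for long stretches and then serving a parity condition is an idea from mean-payoff parity games [CHJ05]. Falling back on a surely winning strategy on an unlikely set of plays is used for Markov decision processes [AKV16, BRR17]. Section 4.1 borrows both ideas.

The last step of Section 4.2 is the usual end-component argument [dA97], and our weights are those that define Lyons' branching number [Lyo90]. The additional difficulty here is to keep the accumulated cost within a constant factor on every level. The two kinds of position in the plan game serve this purpose.

**Regular tree languages.** Bojańczyk, Idziaszek and Skrzypczak [BIS13] study trees with countably many branches. This is a different restriction: the formula in Example 3(a) has a model of linear growth, but all its models have uncountably many paths.

A nondeterministic parity tree automaton becomes a branching game when its letters are erased. Theorems 7, 9 and 12 therefore apply to all regular languages of trees of bounded degree.

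**Undecidability.** Section 6.1 is in the spirit of undecidability proofs for wreath products, which also cancel shifted finitely supported sequences [LSZ15]. Our reduction carries out the cancellation using only the number of nodes on each level.

## 8. Further Work

We leave open whether satisfiability under the exact linear bound $n+1$ is decidable. Our reduction needs unboundedly many workers that branch at a steady rate, and hence quadratic growth. It also uses eventualities to make the streams finite, so it does not settle exact bounds for branching games without a parity condition.

It would also be interesting to let an adversary choose some of the moves. This would combine entropy games with parity conditions and cover the synthesis of open systems.
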